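\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vare}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hDelta}{\widehat{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Thm}{Theorem}[section]
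\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large Optimal change detection in the Cox--Ingersoll--Ross model\\[2mm]
across the Feller boundary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine which changes in the drift of a continuously observed ergodic
Cox--Ingersoll--Ross process can be detected, and how precisely they can be
located. Both answers are given by one explicit metric on the parameter space,
and both change at the Feller boundary. A change of size $\delta$ in the
constant term of the drift can be located to order $\delta^{-2}$ above the
boundary, to order $\delta^{-1}$ on it, and to order $1$ below it, however small
$\delta$ is. One test, valid for every sample length, and one estimator attain
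the optimal rates in all regimes. The estimator is asymptotically equivalent to
the Bayes estimator that knows the parameters, and it comes with asymptotically
exact confidence intervals. We find its limit laws and extend the results to an
unknown number of changes.
\end{abstract}

\section{Introduction}

This paper is about the Cox--Ingersoll--Ross (CIR) diffusion
\begin{equation}\label{eq:CIR}
 \dd X_t=(a-bX_t)\,\dd t+\sigma\sqrt{X_t}\,\dd W_t ,\qquad a,b,\sigma>0,
\end{equation}
driven by a Wiener process $W$ and observed continuously on $[0,T]$. The
quadratic variation of the path determines $\sigma$, so only the drift is in
question. We parametrize it by $\theta=(\nu,b)$, where $\nu=2a/\sigma^2-1>-1$ is
called the \emph{index}. The process reaches zero exactly when $\nu<0$, and the
line $\nu=0$ is the \emph{Feller boundary}.

The model owes its name to its use for interest rates in \cite{CIR}. Its
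likelihood theory is regular only for $\nu>0$. On the boundary, $a$ can be
estimated at rate $T$ instead of $\sqrt T$. Below it, laws with different values
of $a$ become singular once the path has reached zero. For these facts see
Overbeck \cite{Ov} and Ben Alaya and Kebaier \cite{BK}.

The work closest to ours is that of Pap and T.~Szab\'o \cite{PS}. They cover all
$a>0$ by using a least squares CUSUM process in place of the likelihood. They
prove that it tends to a Brownian bridge when there is no change. For a fixed
change in one of the two parameters at time $\rho T$, $0<\rho<1$, they prove that
their test is consistent and that their change-point estimator has error
$O_\PP(1)$. For other ergodic diffusions, tests were given by Negri and Nishiyama
\cite{NN} and Dehling et al.\ \cite{DFKK}. Tonaki, Kaino and Uchida \cite{TKU}
treat drift changes of size $\delta\to0$ with $T\delta^2\to\infty$, and obtain the
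error $\delta^{-2}$ with a Brownian limit. They assume a Lipschitz and uniformly
nondegenerate diffusion coefficient, which excludes \eqref{eq:CIR}. Johnson and
Peskir \cite{JP} solve a sequential problem for a change between two known
dimensions of a Bessel process. For the mean of independent sub-Gaussian
observations, the optimal detection and localization rates were found by Verzelen
et al.\ \cite{VFLR}.

We test
\[
 \mathrm H_0:\ \theta\text{ is constant on }[0,T]
\]
against
\[
 \mathrm H_{\mathrm A}:\ \theta=\theta'\text{ on }[0,\tau)\text{ and }
 \theta=\theta''\neq\theta'\text{ on }[\tau,T],\text{ for some }\tau\in(0,T).
\]
Here $\tau$, $\theta'=(\nu',b')$ and $\theta''=(\nu'',b'')$ are unknown and may
depend on $T$. The right measure of the size of the change turns out to be
\begin{equation}\label{eq:metric}
 d(\theta',\theta''):=|b'-b''|+
 \begin{cases}
  0,&\nu'=\nu'',\\
  \bigl|\sqrt{\nu'}-\sqrt{\nu''}\bigr|,&\nu',\nu''\geq0,\\
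  \sqrt{|\nu'|}+\sqrt{|\nu''|},&\text{otherwise.}
 \end{cases}
\end{equation}
This is a metric: its second term is the distance in a star with one ray for all
nonnegative indices and a separate ray for each negative index. Put
\begin{equation}\label{eq:n}
 \Delta:=d(\theta',\theta''),\qquad m:=\tau\wedge(T-\tau),\qquad
 n:=m\Delta^2,\qquad \Lambda:=\log\log(8T/m)>1 .
\end{equation}
Our results are uniform over compact sets of parameters, including sets that
straddle the Feller boundary.
\begin{itemize}
\item An explicit test has level $\alpha$ for every $T$. It is consistent when
 $n\to\infty$ and $n$ exceeds a constant multiple of $\Lambda$. Neither condition
 can be dropped, for any test (Theorems \ref{thm:null} and \ref{thm:power}).
\item Under the same conditions the change is located with error
 $O_\PP(\Delta^{-2})$. This rate is optimal, and ignorance of $\theta',\theta''$
 costs nothing even in the constant. We also obtain asymptotically exact
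 confidence intervals and limit laws (Theorems \ref{thm:main} and
 \ref{thm:limits}).
\end{itemize}
For a fixed change at $\rho T$ we recover the consistency and the $O_\PP(1)$
error of \cite{PS}, now with exponential bounds on the error probabilities and
with the limit law. For a change of size $\delta=|a''-a'|\to0$ at $\rho T$, with
$a'$ and $b$ fixed, the results read as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
 & detectable if and only if & optimal error & limit law built from\\ \hline
 $2a'>\sigma^2$ & $T\delta^2\to\infty$ & $\delta^{-2}$ & Brownian motion\\
 $2a'=\sigma^2$ & $T\delta\to\infty$ & $\delta^{-1}$ & Brownian passage times\\
 $2a'<\sigma^2$ & $\delta\neq0$ & $1$ & one excursion from zero
\end{tabular}
\end{center}
To our knowledge the last two rows and the uniformity across the three regimes
are new. In these two rows there are changes that our test detects and the test
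of \cite{PS} does not (Remark \ref{rem:cusum}). The continuous record is used in
an essential way. The test is conservative, and we do not optimize the constant
in its detection threshold.

Several tools are borrowed. The threshold $\log\log(T/m)$, and the mixture over
geometric scales that shows its necessity, are known for Gaussian means
\cite{GHZ,VFLR}. Combining local likelihood constraints with a scale penalty
follows Frick, Munk and Sieling \cite{FMS}. Selecting the shortest significant
interval first is the idea of Baranowski, Chen and Fryzlewicz \cite{BCF}. Bayes
estimators of a change point and their Brownian limit go back to Ibragimov and
Has'minskii \cite{IH}; see Casini and Perron \cite{CP} for a version with
estimated regression parameters. Our coverage argument adapts Pitman's exact one
for location families \cite{Pi}.

Section 2 describes the likelihood ratios, allowing for zeros of the path.
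Section 3 constructs local parameter estimators and confidence sets. The test is
defined in Section 4 and its power is studied in Section 5. Section 6 treats the
estimation of the change point, and Section 7 the case of several changes. Four
lemmata used along the way are proved in Section 8.

\subsection{Notations}

Multiplying $X$ by $4/\sigma^2$, we assume from now on that $\sigma=2$. A
\emph{schedule} is a step function $\vt=(\nu(t),b(t))_{t\in[0,T]}$ with values in
$\Theta_*:=(-1,\infty)\times(0,\infty)$. We write $\PP_\vt$ for the law of the
unique solution of
\begin{equation}\label{eq:SDE}
 \dd X_t=\bigl(2(\nu(t)+1)-b(t)X_t\bigr)\,\dd t+2\sqrt{X_t}\,\dd W_t,
 \qquad X_0=x_0>0 ,
\end{equation}
and $\PP_{\theta,x}$ for the law with constant parameter $\theta$ and initial
value $x$. All measures are completed. Random initial values are covered by
Remark \ref{rem:initial}.

We fix an arbitrary compact rectangle
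$\Theta=[\nu_-,\nu_+]\times[b_-,b_+]\subset\Theta_*$ with $\nu_-<0$ and
$\nu_+\geq1$. Under $\mathrm H_{\mathrm A}$ we always assume
$\theta',\theta''\in\Theta$. Our procedures do not use $\Theta$. The letters $c,C$
denote positive constants that may change from line to line and depend only on
$\Theta$ and on a compact subset of $(0,\infty)$ containing $x_0$. The constants
$c_0,c_1,C_0,C_1$ depend on $\Theta$ alone. Limits are taken as $T\to\infty$ along
arbitrary sequences of schedules, so the limit statements are uniform.

The total variation distance is $\|P-Q\|=\sup_E|P(E)-Q(E)|$. For an interval $I$,
$|I|$ is its length and $kI$ is the concentric closed interval of length $k|I|$.
We write $\Gamma_\mu$ for a gamma variable with shape $\mu$ and scale $1$, and
\[
 A_I:=\int_I\frac{\dd u}{X_u},\qquad B_I:=\int_IX_u\,\dd u .
\]

\section{Preliminaries}

Under $\PP_{\theta,x}$ we have $X_u=\ee^{-bu}R((\ee^{bu}-1)/b)$, where $R$ is a
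squared Bessel process of index $\nu$. The distributional facts below follow from
this; see \cite{GY}. For the ergodic theorem see \cite[Section 2]{PS}, and for
the comparison theorem see \cite[Proposition 5.2.18]{KS}.

\begin{Pro}\label{pro:known}
Let $x,u>0$ and $s_u:=2(1-\ee^{-bu})/b$.
\begin{enumerate}
\item[\rm(i)] Under $\PP_{\theta,x}$, $X_u$ has the law of $s_u\Gamma_{\nu+1+N}$,
 where $N$ is Poisson with mean $x\ee^{-bu}/s_u$. Thus
 \begin{equation}\label{eq:laplace}
  \EE_{\theta,x}\,\ee^{-\lambda X_u}=(1+\lambda s_u)^{-\nu-1}
  \exp\Bigl(-\frac{\lambda x\ee^{-bu}}{1+\lambda s_u}\Bigr),
  \qquad\lambda>-1/s_u .
 \end{equation}
 The stationary law $\pi_\theta$ is that of $(2/b)\Gamma_{\nu+1}$. Time averages
 of $\pi_\theta$-integrable functions converge almost surely to their
 $\pi_\theta$-means.
\item[\rm(ii)] If $\nu\geq0$, then $X$ has no zero $\PP_{\theta,x}$-almost surely.
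 If $\nu<0$, then it has no zero in $[0,u]$ with probability
 $\PP\bigl(2(\ee^{bu}-1)\Gamma_{-\nu}<bx\bigr)$.
\item[\rm(iii)] For fixed $x_0$ and $W$, the solution of \eqref{eq:SDE} is
 nondecreasing in the function $\nu(\cdot)$ and nonincreasing in the function
 $b(\cdot)$.
\end{enumerate}
\end{Pro}

By (i), under any schedule $X_t>0$ almost surely for each fixed $t$. In particular
the zeros form a Lebesgue null set. For $u\geq1$ and $\theta\in\Theta$ we have
$\PP(N\neq0)\leq Cx\ee^{-bu}$, and the scales $s_u$ and $2/b$ have ratio
$1-\ee^{-bu}$. Hence
\begin{equation}\label{eq:mix}
 \|\PP_{\theta,x}(X_u\in\cdot)-\pi_\theta\|\leq C(1+x)\ee^{-cu},
 \qquad\theta\in\Theta,\quad x,u>0 .
\end{equation}

The next two lemmata put the known singularity and absolute continuity relations
(cf.\ \cite{Ov,GY}) into the form we need.

\begin{Lem}\label{lem:label}
To each zero $z$ of $X$ one can attach a number, its \emph{label}, which is
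computed from the path alone and has the following property. Under any schedule,
almost surely every zero $z$ has label $\nu(z)$.
\end{Lem}

\begin{proof}
Almost surely $X$ is positive at all rational times and at the jump times of the
schedule. For rational $r$ let $\zeta_r$ be the first zero after $r$. By It\^o's
formula, for $r<t<\zeta_r$,
\begin{equation}\label{eq:log}
 \frac12\log\frac{X_t}{X_r}=\int_r^t\frac{\nu(u)}{X_u}\,\dd u
 -\frac12\int_r^tb(u)\,\dd u+\int_r^t\frac{\dd W_u}{\sqrt{X_u}} .
\end{equation}
The last term is a Brownian motion evaluated at time $A_{[r,t]}$. Suppose that
$\zeta_r\leq T$ and let $t\uparrow\zeta_r$. The left side tends to $-\infty$, which
forces $A_{[r,t]}\to\infty$. Since $\nu(\cdot)$ is constant near $\zeta_r$, the
strong law for Brownian motion gives $\log X_t/(2A_{[r,t]})\to\nu(\zeta_r)$. If
$z$ is any zero and $r\uparrow z$, then $r<\zeta_r\leq z$. So
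$\lim_{r\uparrow z}\lim_{t\uparrow\zeta_r}\log X_t/(2A_{[r,t]})$ serves as the
label.
\end{proof}

For $I=[s,t]$ with $X_s,X_t>0$, and $\theta=(\nu,b)\in\RR^2$, put
\[
 \ell_I(\theta):=\frac\nu2\log\frac{X_t}{X_s}-\frac{\nu^2}2A_I
 -\frac b4(X_t-X_s)-\frac{b^2}8B_I+\frac{b(\nu+1)}2|I|
\]
and
\[
 Z_I(\theta,\theta_0):=
 \begin{cases}
  \exp\bigl(\ell_I(\theta)-\ell_I(\theta_0)\bigr),
   &\text{if $I$ contains no zero or $\nu=\nu_0$,}\\
  0,&\text{otherwise.}
 \end{cases}
\]
When $\nu=\nu_0$, the first two terms of $\ell_I$ cancel and are omitted. For two
schedules, $Z(\vt,\vt_0)$ is the product of these factors over a partition into
intervals on which both are constant. We set it to $0$ if one of the schedules
jumps at a zero.

Call a schedule \emph{admissible} for the observed path if it does not jump at a
zero and its index at every zero equals the label. The true schedule is almost
surely admissible. If $\vt_0$ and $\vt_1$ are admissible, then, factor by factor,
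\begin{equation}\label{eq:chain}
 Z(\vt,\vt_0)=Z(\vt,\vt_1)Z(\vt_1,\vt_0),\qquad 0<Z(\vt_1,\vt_0)<\infty .
\end{equation}

\begin{Lem}\label{lem:LR}
{\rm(i)} If $\vt_0=\theta_0$ on $I$, then $\EE_{\vt_0}Z_I(\theta_0+h,\theta_0)\leq1$
for all $h\in\RR^2$.

{\rm(ii)} For all schedules $\vt,\vt_0$ and all path functionals $f\geq0$,
\begin{equation}\label{eq:girsanov}
 \EE_{\vt_0}[Z(\vt,\vt_0)f]=\EE_\vt[f;\,Z(\vt,\vt_0)>0].
\end{equation}
Moreover, $Z(\vt,\vt_0)$ is the density of the absolutely continuous part of
$\PP_\vt$ with respect to $\PP_{\vt_0}$. In particular,
\begin{equation}\label{eq:L1}
 \EE_{\vt_0}|Z(\vt_1,\vt_0)-Z(\vt_2,\vt_0)|\leq2\|\PP_{\vt_1}-\PP_{\vt_2}\| .
\end{equation}
\end{Lem}

\begin{proof}
Let $I=[s,t]$ and $g_u=h_1X_u^{-1/2}-h_2X_u^{1/2}/2$. By \eqref{eq:SDE} and
\eqref{eq:log}, $Z_I(\theta_0+h,\theta_0)$ equals
$\exp(\int_Ig\,\dd W-\frac12\int_Ig^2\,\dd u)$ whenever it is positive. Stop at the
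first time after $s$ at which $X\notin(1/k,k)$; if $h_1=0$, use $[0,k)$ instead.
Up to this time $g$ is bounded, so the stopped exponential is a martingale. The
events that no stopping occurs in $I$ increase to $\{Z_I>0\}$ as $k\to\infty$.
This gives (i). Together with Girsanov's theorem and uniqueness in law, it also
gives \eqref{eq:girsanov} on one interval of constancy. The Markov property
extends this to schedules.

On $\{Z(\vt,\vt_0)=0\}$ at most one of the two schedules is admissible. By Lemma
\ref{lem:label}, the restrictions of the two laws to this event are therefore
mutually singular.
\end{proof}

\section{Construction of the parameter estimators}

Let $y=B_I/|I|$ and $v=|I|/A_I$ be the arithmetic and harmonic means of the path on
$I$. The path is not constant, so $v<y$. Define $\htheta_I=(\hnu,\hb)\in\Theta_*$ by
\begin{align*}
 \hb&:=\frac2{y-v},&\hnu&:=\frac{\hb v}2&&\text{if $I$ contains no zero,}\\
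 \hb&:=\frac{2(\hnu+1)}y,&\hnu&:=\text{the label of the first zero in $I$}
 &&\text{otherwise.}
\end{align*}
The first line solves the likelihood equations with their boundary terms deleted.

We also need confidence sets. Let $x>0$ and $\vare=x/|I|$. The set $\cC_I(x)$
consists of those $\theta=(\nu,b)\in\Theta_*$ for which every zero in $I$ has label
$\nu$, and $Z_I(\theta+h,\theta)\leq\ee^x$ for each of the six vectors
\[
 h=\pm(0,\sqrt\vare),\quad\pm(\sqrt\vare,0),\quad\pm(\lambda,0),
 \qquad\text{where }\lambda:=\sqrt{\vare|\nu|}+8\vare/b .
\]
The step $\lambda$ is what captures the higher precision near the Feller boundary.

\begin{Thm}\label{thm:est}
Let the schedule be equal to $\theta_0$ on $I$.
\begin{enumerate}
\item[\rm(i)] $\PP(\theta_0\notin\cC_I(x))\leq6\ee^{-x}$ for all $x>0$.
\item[\rm(ii)] Suppose that the schedule takes values in $\Theta$ and that
 $0<x\leq c_0|I|$. With probability at least $1-C\ee^{-cx}$ we have
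 $\theta_0\in\cC_I(x)$ and
 \[
  d(\theta,\htheta_I)^2\leq C_1x/|I|\qquad\text{for all }\theta\in\cC_I(x).
 \]
 Consequently, for all $\delta>0$ not exceeding the $d$-diameter of $\Theta$,
 \begin{equation}\label{eq:dev}
  \PP\bigl(d(\htheta_I,\theta_0)\geq\delta\bigr)\leq C\ee^{-c|I|\delta^2}.
 \end{equation}
\end{enumerate}
\end{Thm}

\begin{proof}
Part (i) follows from Lemma \ref{lem:label}, Lemma \ref{lem:LR}(i) and Markov's
inequality.

For (ii), write $I=[s,t]$. By (i) and Lemma \ref{lem:mom}, with probability at least
$1-C\ee^{-cx}$,
\[
 \theta_0\in\cC_I(x),\qquad|X_t-X_s|\leq x,\qquad|\log(X_t/X_s)|\leq x .
\]
The rest of the argument is deterministic and takes place on this event. Its
constants depend on $\Theta$ alone, and $\vare\leq c_0\leq1$ with $c_0$ small.

Let $\theta\in\cC_I(x)$. The constraints for $\pm(0,\sqrt\vare)$ say that
\[
 \Bigl|\frac{\nu+1}2|I|-\frac b4B_I-\frac{X_t-X_s}4\Bigr|
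 \leq\frac{\sqrt\vare}8B_I+\frac x{\sqrt\vare}.
\]
Multiplying by $4/|I|$, we get
\begin{equation}\label{eq:fit1}
 |by-2(\nu+1)|\leq5\sqrt\vare\,(1+y).
\end{equation}
Taking $\theta=\theta_0$ shows that $c\leq y\leq C$. If $I$ contains a zero, then
$\nu=\hnu$, and \eqref{eq:fit1} gives $|b-\hb|\leq C\sqrt\vare$, as required.

Suppose now that $I$ contains no zero. For $\eta\in\{\sqrt\vare,\lambda\}$ the
constraints for $\pm(\eta,0)$ say that
\[
 \Bigl|\frac12\log\frac{X_t}{X_s}+\frac b2|I|-\nu A_I\Bigr|
 \leq\frac\eta2A_I+\frac x\eta .
\]
Multiplying by $2/A_I$, we get
\begin{equation}\label{eq:fit2}
 |bv-2\nu|\leq\eta+\frac{2v\vare}\eta+v\vare .
\end{equation}
Take $\eta=\sqrt\vare$ and recall that $v<y\leq C$. Then \eqref{eq:fit1} and
\eqref{eq:fit2} give $|b(y-v)-2|\leq C\sqrt\vare$. For $\theta=\theta_0$ this shows
that $c\leq y-v\leq C$. Hence every $\theta\in\cC_I(x)$ satisfies
$|b-\hb|\leq C\sqrt\vare$, and in particular $c\leq b\leq C$.

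Next take $\eta=\lambda$. We have $2\vare/\lambda\leq b/4$ and $\vare\leq b/4$, so
\eqref{eq:fit2} gives $bv/2\leq2|\nu|+\lambda$. Thus $v\leq C(|\nu|+\vare)$. Since
$\lambda$ is of exact order $\sqrt{\vare(|\nu|+\vare)}$, the right side of
\eqref{eq:fit2} is at most $C\lambda$. Also
$v|\hb-b|\leq C\sqrt{v\vare}\leq C\lambda$. As $2\hnu=\hb v$, we conclude that
\[
 |\hnu-\nu|\leq C\sqrt{\vare(|\nu|+\vare)} .
\]
If $\nu\geq\vare$, then
$|\sqrt{\hnu}-\sqrt\nu|\leq|\hnu-\nu|/\sqrt\nu\leq C\sqrt\vare$. If $0\leq\nu<\vare$,
then $\hnu\leq C\vare$. If $\nu<0$, the left side of the display is $\hnu+|\nu|$,
which forces $\hnu+|\nu|\leq C\vare$. In all cases
$d(\theta,\htheta_I)^2\leq C_1\vare$.

Finally, \eqref{eq:dev} follows by taking $x$ to be a small multiple of
$|I|\delta^2$.
\end{proof}

\section{Construction of the test statistic}

A \emph{dyadic interval} of level $l$ is an interval
$[(i-1)2^{-l}T,\,i2^{-l}T]\subset[0,T]$ with integers $i$ and $l$. Let $\cI$ be the
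family of dyadic intervals $I$ with $7I\subset[0,T]$. For $I\in\cI$, let $l(I)$ be
its level and let $k(I)|I|$ be its distance from $\{0,T\}$. Both $l(I)$ and $k(I)$
are integers, not smaller than $3$. Let $I^\pm:=I\pm|I|$ be the two neighbours of
$I$, and put
\begin{align*}
 N_I&:=\max\bigl\{x\in\mathbb Z:\ 1\leq x\leq|I|,\
 \cC_{I^-}(x)\cap\cC_{I^+}(x)=\emptyset\bigr\},\\
 S_I&:=N_I-2\log\bigl(l(I)k(I)\bigr),\qquad S^*:=\max_{I\in\cI}S_I ,
\end{align*}
with $\max\emptyset=-\infty$. Only the finitely many intervals with $|I|\geq1$
contribute.

\begin{Thm}\label{thm:null}
For every $T$, every $x_0>0$, every schedule with values in $\Theta_*$, and every
$x\in\RR$,
\[
 \PP\bigl(S_I\geq x\text{ for some }I\in\cI\text{ such that $3I$ contains no
 change point}\bigr)\leq6\ee^{-x}.
\]
In particular, $\PP(S^*\geq x)\leq6\ee^{-x}$ under $\mathrm H_0$.
\end{Thm}

\begin{proof}
If the parameter is constant on $3I$ and the two confidence sets are disjoint, then
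one of them misses the parameter. Theorem \ref{thm:est}(i) therefore gives
$\PP(N_I\geq z)\leq\sum_{j\geq z}12\ee^{-j}\leq19\ee^{-z}$. Each pair $(l,k)$ belongs
to at most two intervals. So the probability in question is at most
$38\ee^{-x}\bigl(\sum_{j\geq3}j^{-2}\bigr)^2<6\ee^{-x}$.
\end{proof}

\subsection{Testing procedure}

Given $\alpha\in(0,1)$, reject $\mathrm H_0$ if $S^*\geq\log(6/\alpha)$. By Theorem
\ref{thm:null} this test has level $\alpha$ on the whole parameter space and for
every $T$. It covers changes in $a$, in $b$, or in both, in either direction.

\section{Consistency and optimality of the test}

Recall the quantities defined in \eqref{eq:n}.

\begin{Thm}\label{thm:power}
Assume $\mathrm H_{\mathrm A}$.
\begin{enumerate}
\item[\rm(i)] If $n\geq C_0(\Lambda+\log(1/\alpha))$, then the test rejects with
 probability at least $1-C\ee^{-cn}$.
\item[\rm(ii)] Any test of level $\alpha$ accepts with probability at least
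 $c\ee^{-Cn}-\alpha$. This holds even if the test is designed for the given
 $\theta',\theta'',\tau$.
\item[\rm(iii)] Fix $\theta''$ in the interior of $\Theta$ and fix $x_0$. For any
 family of tests of level $\alpha$ there are choices of $\theta'$ and $\tau$ with
 $n\geq c\Lambda\to\infty$ for which the power is at most $\alpha+o(1)$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) Take a dyadic interval $I\ni\tau$ with $m/60<|I|\leq m/30$. Then $I\in\cI$, and
the parameter is $\theta'$ on $I^-$ and $\theta''$ on $I^+$. We claim that, for
$c_1$ small enough,
\begin{equation}\label{eq:signal}
 \PP(N_I<c_1n)\leq C\ee^{-cn}.
\end{equation}
We may assume $c_1n\geq1$. Then $x=\lceil c_1n\rceil$ satisfies
$x/|I|\leq120c_1\Delta^2$. Choose $c_1$ so small that this implies $x/|I|\leq c_0$
and $4\sqrt{C_1x/|I|}<\Delta$. Apply Theorem \ref{thm:est}(ii) to $I^-$ and $I^+$.
On the two good events, a common point of $\cC_{I^-}(x)$ and $\cC_{I^+}(x)$ would lie
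at distance less than $\Delta/2$ from both $\theta'$ and $\theta''$. This is
impossible, which proves \eqref{eq:signal}.

Since $k(I)\leq60$ and $l(I)\leq\log_2(60T/m)$, the penalty in $S_I$ is at most an
absolute constant times $\Lambda$. Hence, for $C_0$ large,
\begin{equation}\label{eq:Sstar}
 \PP(S^*<c_1n/2)\leq C\ee^{-cn}\qquad\text{whenever }n\geq C_0\Lambda .
\end{equation}
For $C_0$ large, the assumption of (i) also gives $c_1n/2\geq\log(6/\alpha)$.

(ii) The true schedule differs from a constant one only on an interval of length
$m$. By Lemma \ref{lem:hell}(ii), the two laws are at distance at most
$1-c\ee^{-Cn}$.

(iii) Write $\theta''=(\nu,b)$ and $P=\PP_{\theta'',x_0}$. Let $\mu=4(\nu+1)/b$, which
is twice the stationary mean, and let $M=\lfloor\frac18\log T\rfloor$. For
$M<k\leq2M$ let $Q_k$ be the alternative with
\[
 \tau_k=4^{-k}T,\qquad\theta'=(\nu,b+\delta_k),\qquad
 \delta_k=\sqrt{2\log M/(\mu\tau_k)} .
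\]
Uniformly in $k$ we have $\tau_k\geq\sqrt T$, $\delta_k\to0$, $n=2\mu^{-1}\log M$ and
$\Lambda\sim\log M$.

Let $L_k$ be the stochastic exponential of $-\frac{\delta_k}2\int\sqrt X\,\dd W$
under $P$, stopped at the time
$\tau_k\wedge\inf\{t:B_{[0,t]}\geq\mu\tau_k\}$. By Novikov's criterion
$\EE_PL_k=1$. The probability measures $L_k\cdot P$ and $Q_k$ agree on
$\{B_{[0,\tau_k]}<\mu\tau_k\}$. By comparison and the ergodic theorem, uniformly in
$k$,
\[
 \|L_k\cdot P-Q_k\|\leq Q_k(B_{[0,\tau_k]}\geq\mu\tau_k)
 \leq P(B_{[0,\tau_k]}\geq\mu\tau_k)\to0 .
\]
The product $L_jL_k$ is a stochastic exponential times the exponential of the
covariation of the two stopped martingales. This covariation is at most
$\delta_j\delta_k\mu(\tau_j\wedge\tau_k)/4=2^{-|j-k|}\log\sqrt M$. By convexity,
$\EE_PL_jL_k-1\leq2^{-|j-k|}\sqrt M$. So $M^{-1}\sum_kL_k$ has variance at most
$3/\sqrt M$, and $\|M^{-1}\sum_kQ_k-P\|\to0$. The average power against the $Q_k$ is
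therefore at most $\alpha+o(1)$, and so is the smallest power.
\end{proof}

When $\tau=\rho T$, the quantity $\Lambda$ is constant, and (i) and (ii) match.

\begin{Cor}
Let $\tau=\rho T$ with $\rho\in(0,1)$ fixed. If $T\Delta^2\to\infty$, then the test is
consistent at every level. Otherwise, for all sufficiently small $\alpha$, no test of
level $\alpha$ is consistent.
\end{Cor}

\begin{Rem}\label{rem:cusum}
The gain over the CUSUM test is strict. Let $\theta'$ be fixed, $\tau=\rho T$,
$b''=b'$ and $0\neq a''-a'=o(T^{-1/2})$. In the notation of \cite[Section 4]{PS}, the
CUSUM process is
$\boldsymbol I_T^{-1/2}(e_{tT}-\boldsymbol Q_{tT}\boldsymbol Q_T^{-1}e_T)$,
$t\in[0,1]$, where
\[
 e_s=\widetilde{\boldsymbol d}_s+(a''-a')\int_\tau^{s\vee\tau}(1,-X_u)^\top\,\dd u
\]
and $\widetilde{\boldsymbol d}$ is the martingale defined there. Compare $X$ with
processes whose constant parameters are arbitrarily close to $\theta'$. This shows
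that $T^{-1}\int_0^{tT}X_u^j\,\dd u$, $j\leq3$, have the same limits as under
$\mathrm H_0$, uniformly in $t$. Hence the second term of $e_s$ is uniformly
$o_\PP(\sqrt T)$, and the martingale central limit theorem gives the same Brownian
bridge as under $\mathrm H_0$. The power of the CUSUM test thus tends to its level.
The power of our test tends to $1$ if $\nu'<0$, and also if $\nu'=0$ and
$T|a''-a'|\to\infty$.
\end{Rem}

\section{Estimation of the change point}

Our benchmark uses the true parameters. Let $\vt_t$ be the true schedule with its
change moved from $\tau$ to $t$, and write $\PP_t=\PP_{\vt_t}$. Put
\begin{equation}\label{eq:oracle}
 Z(t):=Z(\vt_t,\vt_\tau),\qquad\Pi(\dd t):=\frac{Z(t)\,\dd t}{\int Z(s)\,\dd s}.
\end{equation}
By \eqref{eq:chain}, $\Pi$ is a function of $\theta'$, $\theta''$ and the path, and
does not involve $\tau$. It is the posterior law of the change point under a uniform
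prior (Lemma \ref{lem:oracle}).

We imitate $\Pi$ in three steps, beginning with a \emph{starting interval}
$I\in\cI$.
\begin{enumerate}
\item Put $\htheta':=\htheta_{I-3|I|}$, $\htheta'':=\htheta_{I+3|I|}$ and
 $\hDelta:=d(\htheta',\htheta'')$. Let $L$ be the largest integer power of $2$ not
 exceeding $|I|^{1/4}\hDelta^{-3/2}$.
\item Among the cells $J_i=[iL,(i+1)L]\subset5I$, $i\in\mathbb Z$, find the first one
 with $d(\htheta_{J_i},\htheta')>\hDelta/2$. For this $i$ put
 $V:=[(i-2)L,(i+2)L]$.
\item For $t\in V$ let $\widehat\vt_t$ be the schedule on $V$ that jumps from
 $\htheta'$ to $\htheta''$ at $t$. Let $\hPi$ be the probability measure on $V$ with
 density proportional to $Z(\widehat\vt_t,\vt_*)$, computed on $V$. Here $\vt_*$ is
 any admissible schedule; by \eqref{eq:chain} its choice does not matter.
\end{enumerate}
If some step cannot be carried out, let $\hPi$ be uniform on $[0,T]$. Let
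$\htau(\kappa)$ be the smallest $\kappa$-quantile of $\hPi$. Our estimator is the
median $\htau:=\htau(1/2)$.

For a single change we choose the starting interval as follows. Take an interval
$I^*$ at which $S_I$ is maximal, and let $I$ be the longest member of $\cI$ that
contains $I^*$.

\begin{Thm}\label{thm:main}
Assume $\mathrm H_{\mathrm A}$ and
\begin{equation}\label{eq:cond}
 n\to\infty,\qquad n\geq C_0\Lambda .
\end{equation}
\begin{enumerate}
\item[\rm(i)] $\|\hPi-\Pi\|\stoch0$.
\item[\rm(ii)] For every $\kappa\in(0,1)$,
 \[
  \htau(\kappa)-\tau=O_\PP(\Delta^{-2})\qquad\text{and}\qquad
  \PP\bigl(\tau\leq\htau(\kappa)\bigr)\to\kappa .
 \]
 Thus $[\htau(\alpha/2),\htau(1-\alpha/2)]$ has length $O_\PP(\Delta^{-2})$ and
 asymptotic coverage $1-\alpha$.
\item[\rm(iii)] There is $\eta>0$ such that, for large $T$, every estimator
 $\widetilde\tau$ satisfies
 \[
  \max_{t\in\{\tau,\ \tau+2\eta\Delta^{-2}\}}
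  \PP_t\bigl(|\widetilde\tau-t|\geq\eta\Delta^{-2}\bigr)\geq1/3 .
 \]
\item[\rm(iv)] Let $w:\RR\to[0,1]$ be continuous with $w(z)\to1$ as $|z|\to\infty$.
 Let $\htau_w$ be a measurably chosen minimizer of
 $z\mapsto\int w(\hDelta^2(z-t))\,\hPi(\dd t)$. Let $U=U_T$ be an interval with
 $|U|\Delta^2\to\infty$ such that \eqref{eq:cond} holds for every choice of
 $\tau\in U$. Then
 \[
  \frac1{|U|}\int_U\EE_t\,w\bigl(\Delta^2(\htau_w-t)\bigr)\,\dd t
  \leq\inf_{\widetilde\tau}\frac1{|U|}\int_U
  \EE_t\,w\bigl(\Delta^2(\widetilde\tau-t)\bigr)\,\dd t+o(1).
 \]
\end{enumerate}
In {\rm(iii)} and {\rm(iv)} the competitor $\widetilde\tau$ may use $\theta'$,
$\theta''$ and the set of candidate change points.
\end{Thm}

\begin{proof}
(i) By \eqref{eq:Sstar} and Theorem \ref{thm:null} with $x=c_1n/2$, we have
$\tau\in3I^*\subset3I$ with probability tending to $1$. Let $I'$ be the dyadic parent
of $I$. Then $\tau\in3I'$, so $7I'\subset[\tau-10|I|,\tau+10|I|]$. By maximality
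$7I'\not\subset[0,T]$, and hence $|I|>m/10$. Lemma \ref{lem:plug} now gives (i),
together with $\hDelta/\Delta\stoch1$.

(ii) By (i) and Lemma \ref{lem:oracle}(i), $\hPi(|t-\tau|>K\Delta^{-2})\stoch0$
whenever $K=K_T\to\infty$. This gives the rate. By (i) and Lemma
\ref{lem:oracle}(iii), $\hPi([0,\tau])$ is asymptotically uniform on $(0,1)$. The
event $\{\tau\leq\htau(\kappa)\}$ lies between $\{\hPi([0,\tau])<\kappa\}$ and
$\{\hPi([0,\tau])\leq\kappa\}$, which gives the coverage.

(iii) By Lemma \ref{lem:hell}(iii), the two laws are at distance at most $1/3$ if
$\eta$ is small. The two events $\{|\widetilde\tau-t|<\eta\Delta^{-2}\}$ are disjoint.
So the two error probabilities add up to at least $2/3$.

(iv) Let $\tau$ be uniform on $U$. By Lemma \ref{lem:oracle}(ii), the average risk of
an estimator $\widetilde\tau$ equals $\EE\,\mathcal R(\widetilde\tau)$, where
$\mathcal R(z)=\int w(\Delta^2(z-t))\,\Pi(\dd t\mid U)$. The function minimized by
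$\htau_w$ differs from $\mathcal R$, uniformly in $z$, by at most
\[
 \|\hPi-\Pi\|+\Pi(U^c)+\sup_z|w(\hDelta^2z)-w(\Delta^2z)| .
\]
The first and third terms tend to $0$ in probability uniformly in $\tau\in U$, by the
proof of (i). The second does so by Lemma \ref{lem:oracle}(i), because $\Delta^2$
times the distance from $\tau$ to $U^c$ tends to infinity in probability. All three
terms are bounded, so $\EE\,\mathcal R(\htau_w)\leq\EE\inf_z\mathcal R(z)+o(1)$.
\end{proof}

The confidence interval needs no knowledge of the regime, although the limit law of
$\htau$ depends on it strongly. For a function $Y\geq0$ on $\RR$ with
$0<\int Y<\infty$, let $\med(Y)$ be the median of the density $Y/\int Y$.

\begin{Thm}\label{thm:limits}
Assume $\mathrm H_{\mathrm A}$ and \eqref{eq:cond}. In each of the following cases,
$(\htau-\tau)/r\distr\med(Y)$.
\begin{enumerate}
\item[\rm(i)] \emph{Fixed change.} The parameters $\theta',\theta''$ are fixed and
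 $r=1$. For $u\geq0$, $Y(u)=Z_{[0,u]}(\theta',\theta'')$ and
 $Y(-u)=Z_{[-u,0]}(\theta'',\theta')$. These are computed from a process that is
 stationary with parameter $\theta'$ up to time $0$ and has parameter $\theta''$
 afterwards.
\item[\rm(ii)] \emph{Regular small change.} Here $\theta',\theta''\to(\nu,b)$, and
 either $\nu>0$, or $\nu'=\nu''$ for all $T$. The scale is given by
 \[
  \frac1r=\frac b{2\nu}(\nu'-\nu'')^2-(\nu'-\nu'')(b'-b'')
  +\frac{\nu+1}{2b}(b'-b'')^2,
 \]
 with the first two terms omitted if $\nu'=\nu''$. The limit is
 $Y(u)=\exp(\mathcal W_u-|u|/2)$, where $\mathcal W$ is a two-sided Wiener process.
\item[\rm(iii)] \emph{At the Feller boundary.} Here $b'=b''=b$ is fixed, and
 $\nu'=h_1\vare$, $\nu''=h_2\vare$ with fixed real $h_1\neq h_2$ and
 $\vare\downarrow0$. The scale is $r=2/(b\vare)$. For $u\geq0$,
 \begin{align*}
  Y(u)&=\exp\bigl((h_1-h_2)u-\tfrac12(h_1^2-h_2^2)\mathcal T_2(u)\bigr)
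  \one\{\mathcal T_2(u)<\infty\},\\
  Y(-u)&=\exp\bigl((h_2-h_1)u-\tfrac12(h_2^2-h_1^2)\mathcal T_1(u)\bigr)
  \one\{\mathcal T_1(u)<\infty\}.
 \end{align*}
 Here $\mathcal T_1(u),\mathcal T_2(u)$ are the first passage times to level $u$ of
 two independent Wiener processes with drifts $h_1,h_2$.
\item[\rm(iv)] \emph{Below the Feller boundary.} Here $\theta',\theta''\to(\nu,b)$
 with $\nu<0$, $\nu'\neq\nu''$ for all $T$, and $r=1$. The limit is
 $Y=\one_{(-G,D)}$, so that $\htau-\tau\distr(D-G)/2$. The law of $(G,D)$ is given by
 \[
  \PP(G>g,\ D>h)=\PP\bigl(\beta<\ee^{-b(g+h)}\bigr),\qquad g,h\geq0,
 \]
 where $\beta$ has the beta distribution with parameters $-\nu$ and $1+\nu$.
\end{enumerate}
\end{Thm}

\begin{proof}
In all four cases $r$ is of exact order $\Delta^{-2}$. In (ii) this holds because the
quadratic form has determinant $1/(4\nu)>0$ when $\nu>0$. Put $Y_T(u)=Z(\tau+ru)$.

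It suffices to show that the finite-dimensional distributions of $Y_T$ converge to
those of $Y$. Indeed, by \eqref{eq:L1} and Lemma \ref{lem:hell}(iii),
\[
 \EE|Y_T(u)-Y_T(u')|\leq2\omega(C|u-u'|),
\]
and $Y$ inherits this bound by Fatou's lemma. Approximation by Riemann sums then gives
joint convergence of the integrals of $Y_T$ over bounded intervals. The tail bound
\eqref{eq:tail} shows that $\int Y<\infty$, and extends the convergence to unbounded
intervals. By Theorem \ref{thm:main}(i), for every $z$,
\[
 \hPi\bigl((-\infty,\tau+rz]\bigr)\distr\int_{-\infty}^zY\Big/\int Y .
\]
In each case $Y$ is positive almost everywhere on an interval and vanishes outside it,
so its median is unique. The right side therefore equals $1/2$ only when $z=\med(Y)$.
Hence $\PP(\htau\leq\tau+rz)\to\PP(\med(Y)\leq z)$ at all continuity points $z$.

(i) By \eqref{eq:mix} and Lemma \ref{lem:mom}, the law of $(X_{\tau+u})_{|u|\leq K}$
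converges in total variation, for every $K$, to that of the process described.

(ii) and (iii). Here $\Delta\to0$. Fix $\gamma\in(0,1)$ and apply Lemma
\ref{lem:hell}(i) with $(\theta_1,\theta_2)=(\theta',\theta'')$. Then $p,q\to0$, so by
Lemma \ref{lem:mom} the last expectation in \eqref{eq:mellin} tends to $1$. This holds
uniformly in time and for $x$ in compact subsets of $(0,\infty)$. By \eqref{eq:H} and
\eqref{eq:pq}, $rH\to\psi(\gamma)$, where
\[
 \psi(\gamma)=\frac{\gamma(1-\gamma)}2\ \text{ in (ii)},\qquad
 \psi(\gamma)=\sqrt{\gamma h_1^2+(1-\gamma)h_2^2}-\gamma h_1-(1-\gamma)h_2
 \ \text{ in (iii)}.
\]
For $u>0$ it follows that, locally uniformly in $x$,
\[
 \EE_{\theta'',x}\,Z_{[0,ru]}(\theta',\theta'')^\gamma\to\ee^{-u\psi(\gamma)}
 =\EE\,Y(u)^\gamma .
\]
In (iii) the last equality comes from the classical formula
\[
 \EE\bigl[\ee^{-\lambda\mathcal T_2(u)};\mathcal T_2(u)<\infty\bigr]
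 =\exp\Bigl(u\bigl(h_2-\sqrt{h_2^2+2\lambda}\,\bigr)\Bigr),\qquad2\lambda>-h_2^2,
\]
with $2\lambda=\gamma(h_1^2-h_2^2)$.

Nonnegative variables with means at most $1$ are tight, and their powers of order
$\gamma<1$ are uniformly integrable. A law on $[0,\infty)$ is determined by its moments
of orders $\gamma\in(0,1)$. So $Z_{[0,ru]}(\theta',\theta'')\distr Y(u)$, locally
uniformly in the initial value. Exchanging $\theta'$ and $\theta''$ gives the limit
$Y(-u)$.

Finitely many values of $Y_T$ are products of such factors over consecutive intervals.
The values of $X$ at the left endpoints are tight in $(0,\infty)$ by Lemma
\ref{lem:mom}. By the Markov property the factors are therefore asymptotically
independent. The process $Y$ is built from independent factors in the same way, which
proves the claim.

(iv) Let $\theta=(\nu,b)$ and $x,u>0$. On the set of paths without a zero in $[0,u]$,
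the law $\PP_{\theta',x}$ has density $Z_{[0,u]}(\theta',\theta)$ with respect to
$\PP_{\theta,x}$. This density tends to $1$ pointwise, and the masses of the set
converge by Proposition \ref{pro:known}(ii). By Scheff\'e's lemma the restricted laws
converge in total variation. The same is true for $\theta''$.

The law of $X_{\tau-g}$ tends to $\pi_\theta$ in total variation, by \eqref{eq:mix}.
By the Markov property, the law of $(X_{\tau+u})_{-g\leq u\leq h}$, restricted to paths
without zeros, thus converges in total variation to its counterpart for the stationary
process with parameter $\theta$.

Now $Y_T(u)$ vanishes if there is a zero between $\tau$ and $\tau+u$, and it tends to
$1$ on every fixed path without such a zero. The joint law of the indicators of these
events is determined by the probabilities that $[\tau-g,\tau+h]$ contains no zero, and
these converge. Hence the limit is $\one_{(-G,D)}$, where $-G$ and $D$ are the zeros of
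the stationary process adjacent to time $0$. By Proposition \ref{pro:known},
\[
 \PP(G>g,\ D>h)=\PP\bigl((\ee^{b(g+h)}-1)\Gamma_{-\nu}<\Gamma_{1+\nu}\bigr)
\]
with independent gamma variables. This is the stated formula.
\end{proof}

\begin{Rem}\label{rem:initial}
The constant $C_0$ does not depend on $x_0$. By conditioning and dominated convergence,
the level and the consistency of the test, Theorem \ref{thm:main}(i)--(ii) and Theorem
\ref{thm:limits} hold for any fixed initial law on $(0,\infty)$. No moments are needed.
If $X_0=0$ is possible, apply the procedures to the path on $[1,T]$.
\end{Rem}

\section{Detecting several changes}

Let a schedule with values in $\Theta$ have change points $\tau_1<\dots<\tau_Q$, where
$Q\geq0$ is unknown and may grow with $T$. Put $\tau_0=0$ and $\tau_{Q+1}=T$. Let
$\Delta_j$ be the size of the $j$th change in the metric $d$, and let
$m_j=(\tau_j-\tau_{j-1})\wedge(\tau_{j+1}-\tau_j)$.

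Call $I\in\cI$ \emph{significant} if $S_I\geq\log(6/\alpha)$. Go through the significant
intervals in order of increasing length, breaking ties from left to right. Keep $I$ if
$3I$ is disjoint from $3I'$ for every $I'$ kept earlier. Let $I_1,\dots,I_{\widehat Q}$
be the kept intervals, ordered from left to right.

As the $j$th starting interval take the longest $I\in\cI$ such that $I\supset I_j$ and
$7I$ meets no $3I_i$ with $i\neq j$. Steps 1--3 of Section 6 then give a measure
$\hPi_j$. Its benchmark is \eqref{eq:oracle} with $\tau=\tau_j$ and
$t\in(\tau_{j-1},\tau_{j+1})$. This benchmark uses all the parameters and all the other
change points.

\begin{Thm}\label{thm:multi}
There is a constant $C^*$, depending only on $\Theta$ and on a compact set containing
$x_0$, with the following property. If
\[
 m_j\Delta_j^2\geq C^*\log\frac T{\alpha m_j},\qquad j=1,\dots,Q,
\]
then $\PP(\widehat Q=Q)\geq1-2\alpha$. If in addition $\alpha=\alpha_T\to0$, then for
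every choice of $j=j_T\leq Q$ the conclusions of Theorem
{\rm\ref{thm:main}(i)--(ii)} and Theorem {\rm\ref{thm:limits}} hold for $\hPi_j$ and the
$j$th change.
\end{Thm}

\begin{proof}
Choose dyadic intervals $I_j^0\ni\tau_j$ with $m_j/60<|I_j^0|\leq m_j/30$. The proof of
\eqref{eq:signal} applies to each of them, and the penalty of $I_j^0$ is at most
$C\log(T/m_j)$. Note that $\alpha m_j/T\leq1/2$. So, for $C^*$ large, $I_j^0$ fails to be
significant with probability at most $C\ee^{-cm_j\Delta_j^2}\leq\alpha m_j/T$. These
bounds add up to at most $\alpha$. By Theorem \ref{thm:null}, with probability at least
$1-2\alpha$ all the $I_j^0$ are significant, and $3I$ contains a change point for every
significant $I$. We work on this event.

Either $I_j^0$ is kept, or $3I_j^0$ meets $3I$ for some kept $I$ with $|I|\leq|I_j^0|$.
In both cases some kept $I$ satisfies $|I|\leq m_j/30$ and
$3I\subset[\tau_j-m_j/5,\tau_j+m_j/5]$. Then $3I$ contains $\tau_j$ and no other change
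point. The intervals $3I_i$ are disjoint and each contains a change point, so nothing
else is kept. Thus $\widehat Q=Q$, $\tau_j\in3I_j$ and $|I_j|\leq m_j/30$.

For $i\neq j$ we have $|\tau_i-\tau_j|\geq m_i\vee m_j$, so $3I_i$ is at distance at
least $0.9\,m_j$ from $\tau_j$. Hence $I_j$ itself satisfies the condition defining the
$j$th starting interval $I$, and so $I$ exists. The dyadic parent of $I$ violates this
condition, which gives $10|I|\geq0.9\,m_j$. Also $\tau_j\in3I$ and
$7I\subset[\tau_{j-1},\tau_{j+1}]$. If $\alpha\to0$, then $m_j\Delta_j^2\to\infty$, and
Lemma \ref{lem:plug} gives the conclusion of Theorem \ref{thm:main}(i). The other
conclusions were derived from this one and from the lemmata of Section 8, which allow
several changes.
\end{proof}

\section{Details of the proofs}

All schedules in this section take values in $\Theta$ unless stated otherwise. The first
lemma relies only on Proposition \ref{pro:known}.

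\begin{Lem}\label{lem:mom}
For every schedule and every $t$, $\EE\exp\bigl(c(X_t+|\log X_t|)\bigr)\leq C$.
\end{Lem}

\begin{proof}
By comparison, $X$ lies between the solutions with the constant parameters
$(\nu_-,b_+)$ and $(\nu_+,b_-)$. For the upper one, \eqref{eq:laplace} with
$\lambda=-b_-/4$ bounds an exponential moment uniformly in $t$.

For the lower one take $\lambda\geq1\vee b_+^2$. If $s_t\geq\lambda^{-1/2}$, the first
factor in \eqref{eq:laplace} is at most $\lambda^{-(\nu_-+1)/2}$. Otherwise
$\ee^{-b_+t}=1-b_+s_t/2\geq1/2$, and the second factor is at most
$\exp(-x_0\sqrt\lambda/4)$. Hence
$\PP(X_t\leq1/\lambda)\leq\ee\,\EE\,\ee^{-\lambda X_t}\leq C\lambda^{-c}$, which bounds a
negative moment uniformly in $t$.
\end{proof}

The next lemma explains the metric \eqref{eq:metric}. It absorbs $A_I$ and $B_I$ into a
change of parameters, a classical device for Bessel processes; see Pitman and Yor
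\cite{PY}. For $\theta_1,\theta_2\in\Theta$ and $\gamma\in(0,1)$ put
\begin{gather*}
 \bar\nu:=\gamma\nu_1+(1-\gamma)\nu_2,\qquad\bar b:=\gamma b_1+(1-\gamma)b_2,\qquad
 b_\gamma:=\sqrt{\gamma b_1^2+(1-\gamma)b_2^2},\\
 \nu_\gamma:=\sqrt{\gamma\nu_1^2+(1-\gamma)\nu_2^2}\ \text{ if }\nu_1\neq\nu_2,\qquad
 \nu_\gamma:=\nu_1\ \text{ if }\nu_1=\nu_2 .
\end{gather*}
Then $\theta_\gamma:=(\nu_\gamma,b_\gamma)\in\Theta$. Put
$p:=(\nu_\gamma-\bar\nu)/2\geq0$, $q:=(b_\gamma-\bar b)/4\geq0$, $\phi(x):=qx-p\log x$ and
\begin{equation}\label{eq:H}
 H:=2q(1+\nu_\gamma)+p\bar b-\tfrac12\gamma(1-\gamma)(\nu_1-\nu_2)(b_1-b_2).
\end{equation}

\begin{Lem}\label{lem:hell}
Let $\delta=d(\theta_1,\theta_2)$.
\begin{enumerate}
\item[\rm(i)] We have $p+q+|H|\leq C\delta^2$, and for all $x,u>0$,
 \begin{equation}\label{eq:mellin}
  \EE_{\theta_2,x}\,Z_{[0,u]}(\theta_1,\theta_2)^\gamma
  =\ee^{-uH}\,\EE_{\theta_\gamma,x}\,\ee^{\phi(X_u)-\phi(x)} .
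 \end{equation}
\item[\rm(ii)] Let $P_1,P_2$ be the laws for two schedules that equal $\theta_1$ and
 $\theta_2$, respectively, on an interval $I$, and agree elsewhere. Then
 \[
  \|P_1-P_2\|\leq C\delta\sqrt{1+|I|},\qquad
  1-\|P_1-P_2\|\geq c\,\ee^{-C\delta^2|I|}.
 \]
\item[\rm(iii)] In the setting of {\rm(ii)}, $\|P_1-P_2\|\leq\omega(\delta^2|I|)$. Here
 $\omega$ is a nondecreasing function with $\omega(0+)=0$ that depends only on $\Theta$
 and on a compact set containing $x_0$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) We have
\begin{equation}\label{eq:pq}
 4q=\frac{\gamma(1-\gamma)(b_1-b_2)^2}{b_\gamma+\bar b},\qquad
 2p=\frac{\gamma(1-\gamma)(\nu_1-\nu_2)^2}{\nu_\gamma+\bar\nu}\quad(\nu_1\neq\nu_2),
\end{equation}
and $p=0$ if $\nu_1=\nu_2$. If the indices are distinct and nonnegative, then
$\nu_\gamma+\bar\nu\geq2\gamma(1-\gamma)(\nu_1+\nu_2)$, so
$2p\leq(\sqrt{\nu_1}-\sqrt{\nu_2})^2$. If they are distinct and one is negative, then
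$p\leq|\nu_1|\vee|\nu_2|\leq\delta^2$ by the definition of $p$. Since also
$|\nu_1-\nu_2|\leq C\delta$, the bound follows.

Observe that $2H=b_\gamma(1+\nu_\gamma)-\gamma b_1(1+\nu_1)-(1-\gamma)b_2(1+\nu_2)$. In
$\gamma\ell(\theta_1)+(1-\gamma)\ell(\theta_2)-\ell(\theta_\gamma)$ the terms with $A$
and $B$ cancel. Thus, $\PP_{\theta_2,x}$-almost surely,
\[
 Z_{[0,u]}(\theta_1,\theta_2)^\gamma
 =Z_{[0,u]}(\theta_\gamma,\theta_2)\,\ee^{-uH+\phi(X_u)-\phi(x)} .
\]
This includes the case where $\nu_1\neq\nu_2$ and there is a zero, because then
$\nu_2<0<\nu_\gamma$ and both sides vanish. Now apply \eqref{eq:girsanov}. Either
$\nu_\gamma=\nu_2$ or $\nu_\gamma>0$, so $Z_{[0,u]}(\theta_\gamma,\theta_2)>0$ almost
surely under $\PP_{\theta_\gamma,x}$. This proves \eqref{eq:mellin}.

(ii) Take $\gamma=1/2$ and $u=|I|$. Since $\EE_{\theta_\gamma,x}X_u\leq x+C$, Jensen's
inequality bounds the logarithm of \eqref{eq:mellin} from below by
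\[
 -uH-p\log(x+C)+p\log x-qx\geq-C\delta^2(1+u+x+|\log x|).
\]
This holds for all $x>0$, with a constant independent of $x$. Let $x$ be the value of $X$
at the left endpoint of $I$ and take expectations. By Jensen's inequality and Lemma
\ref{lem:mom}, the affinity $\mathcal A=\int\sqrt{\dd P_1\,\dd P_2}$ is at least
$\exp(-C\delta^2(1+|I|))$. Both claims follow from the standard inequality
$\|P_1-P_2\|\leq\sqrt{1-\mathcal A^2}$.

(iii) If $\delta^2|I|\leq\eta\leq1$, then $\delta^2\leq\sqrt\eta$ or $|I|\leq\sqrt\eta$.
In the first case (ii) gives $\|P_1-P_2\|\leq C\eta^{1/4}$. For the second case, note that
the variables $X_t$ are uniformly tight in $(0,\infty)$ by Lemma \ref{lem:mom}. By
\eqref{eq:SDE} and Doob's inequality, the oscillation of $X$ over $I$ has mean at most
$C\sqrt{|I|}$. So the formula for $\ell_I$ shows that $Z_I(\theta_1,\theta_2)\to1$ in
$P_2$-probability as $|I|\to0$, uniformly over the schedules. Hence
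$\|P_1-P_2\|=\EE_{P_2}(1-Z_I(\theta_1,\theta_2))^+\to0$ uniformly.
\end{proof}

In the last two lemmata the schedule changes from $\theta'$ to $\theta''$ at $\tau$, and it
may have other changes. Let $\tau_-<\tau<\tau_+$ be the neighbouring change points or
endpoints. Put $m=(\tau-\tau_-)\wedge(\tau_+-\tau)$ and $n=m\Delta^2$, and assume that
$n\to\infty$. Define $Z(t)$ and $\Pi$ by \eqref{eq:oracle}, with $Z(t)=0$ outside
$(\tau_-,\tau_+)$. Almost surely $0<\int Z<\infty$, because $\EE Z(t)\leq1$ and
$X_\tau>0$.

\begin{Lem}\label{lem:oracle}
{\rm(i)} We have $(\Delta^2\int Z)^{-1}=O_\PP(1)$, and for all integers $K\geq1$,
\begin{equation}\label{eq:tail}
 \PP\Bigl(\Delta^2\int_{|t-\tau|>K\Delta^{-2}}Z(t)\,\dd t>\ee^{-cK}\Bigr)\leq C\ee^{-cK}.
\end{equation}
Consequently $\Pi(|t-\tau|>K\Delta^{-2})\stoch0$ whenever $K=K_T\to\infty$.

{\rm(ii)} If $\tau$ is drawn uniformly from an interval $U\subset(\tau_-,\tau_+)$, then its
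conditional law given the path is $\Pi(\,\cdot\mid U)$.

{\rm(iii)} $\Pi([0,\tau])$ converges in distribution to the uniform law on $(0,1)$.
\end{Lem}

\begin{proof}
(i) By \eqref{eq:L1} and Lemma \ref{lem:hell}(iii),
$\EE|Z(t)-1|\leq2\omega(\Delta^2|t-\tau|)$. So for $0<\eta\leq n$,
\[
 \PP\Bigl(\Delta^2\int Z<\frac\eta2\Bigr)\leq
 \PP\Bigl(\Delta^2\int_\tau^{\tau+\eta\Delta^{-2}}|Z-1|>\frac\eta2\Bigr)\leq4\omega(\eta).
\]
This is the first claim.

For integers $k\geq K$ such that $J_k=[\tau,\tau+k\Delta^{-2}]\subset[\tau,\tau_+]$, let
$E_k=\{d(\htheta_{J_k},\theta'')<\Delta/2\}$. By \eqref{eq:dev},
$\PP_\tau(E_k^c)\leq C\ee^{-ck}$. If $t\geq\tau+k\Delta^{-2}$, then under $\PP_t$ the
parameter on $J_k$ is $\theta'$. By \eqref{eq:girsanov} and \eqref{eq:dev},
\[
 \EE_\tau[Z(t);E_k]\leq\PP_t(E_k)\leq C\ee^{-ck}.
\]
Integrate over $k\leq\Delta^2(t-\tau)<k+1$ and sum over $k\geq K$. On $\bigcap_kE_k$, the
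part of the integral in \eqref{eq:tail} with $t>\tau$, multiplied by $\Delta^2$, thus has
expectation at most $C\ee^{-cK}$. The part with $t<\tau$ is treated in the same way, using
the intervals $[\tau-k\Delta^{-2},\tau]$ and exchanging $\theta'$ and $\theta''$. Markov's
inequality gives \eqref{eq:tail} with a smaller $c$.

(ii) Let $\varpi(t)$ be the density of $\Pi(\,\cdot\mid U)$, which is a function of the
path. By \eqref{eq:chain}, $\varpi(t)=\varpi(s)Z(\vt_t,\vt_s)$ holds $\PP_s$-almost surely
for $s,t\in U$. Exchanging $s$ and $t$ shows that, $\PP_t$-almost surely, $\varpi(s)=0$ on
$\{Z(\vt_t,\vt_s)=0\}$. So \eqref{eq:girsanov} gives
$\EE_s[\varpi(t)f(t,X)]=\EE_t[\varpi(s)f(t,X)]$ for all $f\geq0$. Integrating over
$s,t\in U$, we obtain
\[
 \int_U\EE_s\Bigl[\int_Uf(t,X)\varpi(t)\,\dd t\Bigr]\dd s=\int_U\EE_tf(t,X)\,\dd t ,
\]
which is the claim.

(iii) Put $s=\sqrt n\,\Delta^{-2}$, so that $s\to\infty$. Consider all models, with any
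horizon, that have a change from $\theta'$ to $\theta''$ at a time $\tau$ whose distance
from $\tau_\pm$ is at least $2s$. The given model is one of them for large $T$. By the
bounds in (i), uniformly over these models,
\[
 \Pi([0,\tau])-\int_{\tau-s}^\tau Z\Big/\int_{\tau-s}^{\tau+s}Z\stoch0 .
\]
The ratio is the same functional of $(X_{\tau+u})_{|u|\leq s}$ in all of them. By
\eqref{eq:mix}, the law of $X_{\tau-s}$ is within $C\ee^{-cs}$ of $\pi_{\theta'}$. So for a
Lipschitz function $f$, the expectation $\EE f(\Pi([0,\tau]))$ is the same in all these
models, up to a uniform $o(1)$.

Now take the horizon $m$ and a single change at a time $\tau$ drawn uniformly from $(0,m)$.
Except with probability $4s/m=4/\sqrt n$, this is one of the models above. By (ii),
$\Pi([0,\tau])$ is exactly uniform in this experiment. Hence the common value is
$\int_0^1f+o(1)$.
\end{proof}

\begin{Lem}\label{lem:plug}
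Suppose that, with probability tending to $1$, the starting interval $I$ satisfies
\[
 \tau\in3I,\qquad7I\subset[\tau_-,\tau_+],\qquad|I|\geq m/20 .
\]
Then $\hDelta/\Delta\stoch1$ and $\|\hPi-\Pi\|\stoch0$.
\end{Lem}

\begin{proof}
The conditions imply $|I|\leq m/2$, so only a bounded number of dyadic intervals satisfy
them. By a union bound we may take $I$ to be deterministic.

\emph{Step 1.} The intervals $I\mp3|I|$ lie in $[\tau_-,\tau-|I|]$ and $[\tau+|I|,\tau_+]$,
respectively. Put $\delta=n^{-7/16}\Delta$, so that $m\delta^2=n^{1/8}\to\infty$. By
\eqref{eq:dev}, with probability tending to $1$,
\[
 (\htheta',\htheta'')\in\mathcal N:=\{(\theta_1,\theta_2):\
 d(\theta_1,\theta')\leq\delta,\ d(\theta_2,\theta'')\leq\delta\}.
\]
On this event $|\hDelta/\Delta-1|\leq2n^{-7/16}$. Hence $L$ takes one of a bounded number of
deterministic values. For each of them, $L\Delta^2$ is of exact order $n^{1/4}$ and $L/m$ is
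of exact order $n^{-3/4}$. In particular $L\to\infty$.

\emph{Step 2.} Fix one of these values. There are $O(n^{3/4})$ cells in $5I$. Consider those
that do not have $\tau$ in their interior. By \eqref{eq:dev}, all their estimates are within
$\Delta/8$ of the respective true parameters, except with probability
$O(n^{3/4}\exp(-cn^{1/4}))$. In that case, for large $T$, the inequality in step 2 of the
procedure fails for all cells before $\tau$ and holds for all cells after $\tau$. The selected
index is therefore $\lfloor\tau/L\rfloor$ or $\lfloor\tau/L\rfloor+1$. By another union bound
we may take $V$ to be deterministic, with $|V|=4L$ and
$[\tau-L,\tau+L]\subset V\subset[\tau-3L,\tau+3L]$.

\emph{Step 3.} Let $\xi=(\theta_1,\theta_2)\in\mathcal N$ be deterministic and let $t\in V$.
Let $\vt_t^\xi$ be the schedule that equals $\theta_1$ on the part of $V$ before $t$, equals
$\theta_2$ on the rest of $V$, and agrees with the true schedule outside $V$. Put
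\[
 Z^\xi(t):=Z(\vt_t^\xi,\vt_\tau),\qquad
 \mathcal E(\xi):=\Delta^2\int_V|Z^\xi(t)-Z(t)|\,\dd t .
\]
Apply Lemma \ref{lem:hell}(ii) twice, with a slightly larger rectangle in place of $\Theta$.
This gives $\|\PP_{\vt_t^\xi}-\PP_t\|\leq C\delta\sqrt L$. By \eqref{eq:L1},
\begin{equation}\label{eq:plugerror}
 \sup_{\xi\in\mathcal N}\EE\,\mathcal E(\xi)\leq C\Delta^2L^{3/2}\delta\leq Cn^{-1/16}.
\end{equation}

The variable $\mathcal E(\xi)$ depends only on the path on $V$. The intervals $I-3|I|$, $V$
and $I+3|I|$ are separated by gaps of length at least $|I|-3L\to\infty$, and the parameter is
constant on each gap. By the Markov property, \eqref{eq:mix} and Lemma \ref{lem:mom}, the joint
law of the three pieces of the path is within $o(1)$, in total variation, of the product of
their laws. So \eqref{eq:plugerror} yields $\mathcal E(\htheta',\htheta'')\stoch0$.

Take the true schedule as $\vt_*$ in the definition of $\hPi$. Then $\hPi$ has density
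proportional to $Z^\xi\one_V$ with $\xi=(\htheta',\htheta'')$. If $f,g\geq0$ have finite
positive integrals, then the probability measures with densities proportional to $f$ and $g$
are at distance at most $\int|f-g|/\int g$. Therefore
\[
 \|\hPi-\Pi\|\leq\frac{\mathcal E(\htheta',\htheta'')}{\Delta^2\int Z}+\Pi(V^c),
\]
and the normalizing constant of $\hPi$ is finite and positive whenever the right side is less
than $1$. Since $L\Delta^2\to\infty$, the right side tends to $0$ in probability by Lemma
\ref{lem:oracle}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCF} Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019).
Narrowest-over-threshold detection of multiple change points and change-point-like features.
\emph{J. R. Stat. Soc. Ser. B} 81, 649--672.

\bibitem{BK} Ben Alaya, M. and Kebaier, A. (2012).
Parameter estimation for the square-root diffusions: ergodic and nonergodic cases.
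\emph{Stoch. Models} 28, 609--634.

\bibitem{CP} Casini, A. and Perron, P. (2018).
Generalized Laplace inference in multiple change-points models. arXiv:1803.10871.

\bibitem{CIR} Cox, J. C., Ingersoll, J. E. and Ross, S. A. (1985).
A theory of the term structure of interest rates. \emph{Econometrica} 53, 385--407.

\bibitem{DFKK} Dehling, H., Franke, B., Kott, T. and Kulperger, R. (2014).
Change point testing for the drift parameters of a periodic mean reversion process.
\emph{Stat. Inference Stoch. Process.} 17, 1--18.

\bibitem{FMS} Frick, K., Munk, A. and Sieling, H. (2014).
Multiscale change point inference. \emph{J. R. Stat. Soc. Ser. B} 76, 495--580.

\bibitem{GHZ} Gao, C., Han, F. and Zhang, C.-H. (2020).
On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} 48, 629--654.

\bibitem{GY} G\"oing-Jaeschke, A. and Yor, M. (2003).
A survey and some generalizations of Bessel processes. \emph{Bernoulli} 9, 313--349.

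\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981).
\emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem{JP} Johnson, P. and Peskir, G. (2017).
Quickest detection problems for Bessel processes. \emph{Ann. Appl. Probab.} 27, 1003--1056.

\bibitem{KS} Karatzas, I. and Shreve, S. E. (1991).
\emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem{NN} Negri, I. and Nishiyama, Y. (2012).
Asymptotically distribution free test for parameter change in a diffusion process model.
\emph{Ann. Inst. Statist. Math.} 64, 911--918.

\bibitem{Ov} Overbeck, L. (1998).
Estimation for continuous branching processes. \emph{Scand. J. Statist.} 25, 111--126.

\bibitem{PS} Pap, G. and T. Szab\'o, T. (2016).
Change detection in the Cox--Ingersoll--Ross model.
\emph{Stat. Risk Model.} 33, 21--40. Section numbers refer to arXiv:1502.07102.

\bibitem{Pi} Pitman, E. J. G. (1939).
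The estimation of the location and scale parameters of a continuous population of any given
form. \emph{Biometrika} 30, 391--421.

\bibitem{PY} Pitman, J. and Yor, M. (1982).
A decomposition of Bessel bridges. \emph{Z. Wahrsch. Verw. Gebiete} 59, 425--457.

\bibitem{TKU} Tonaki, Y., Kaino, Y. and Uchida, M. (2021).
Estimation for change point of discretely observed ergodic diffusion processes.
arXiv:2102.06871.

\bibitem{VFLR} Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023).
Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.
arXiv:2010.11470.

\end{thebibliography}

\end{document}
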